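# The Largest Dispersion of a Random Correlation Matrix Whose Elements Are Uncorrelated to Order *k*

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how dispersed the elements of a random $n\times n$ correlation matrix can be when all their mixed moments of total degree at most $k$ factorize exactly. As $n\to\infty$, uniformly in $3\le k\le n(n-1)/2$, the largest average standard deviation is
$$\frac{1+o(1)}{2\cos\!\big(\tfrac{\pi}{\lceil k/2\rceil+1}\big)\sqrt{n+k-k^2/n^2}}.$$
The upper bound holds for all means and marginal distributions. If the elements must be $k$-wise independent, the answer has the same order of magnitude. It also has the same constant when $k\to\infty$ and $k/n$ tends to zero or infinity.

*Keywords:* Random Correlation Matrix, Limited Independence, Moment Problem.

*JEL Classification:* C10; C15; C46

## 1 Introduction

A prior or a simulation design for a correlation matrix has to specify how much the correlations vary and how they depend on each other. Positive semidefiniteness links the two choices. Archakov, Hansen and Luo (2022) generate random correlation matrices by drawing $\gamma=\mathrm{vecl}(\log C)$ and inverting this parameterization of Archakov and Hansen (2021). Their method can produce any distribution on the non-singular correlation matrices, and so it avoids the ceiling on dispersion that they document for the Wishart method. In their Section 2.4, they use the Jacobian of the parameterization to remove much of the linear dependence between the correlations, and they remark that some dependence must remain.

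In this paper, we determine how far such dependence reduction can be taken, by their method or any other. Covariances can be removed with no loss of dispersion. Removing third-order dependence as well reduces the attainable variance from $1$ to about $1/n$. Further orders bring it down in steps to $1/(4n)$, where it stays until the order, $k$, is comparable to $n$. It then declines as $1/(4(n+k))$, with a correction when $k$ is of order $n^2$, and ends at about $1/n^2$. We prove an upper bound that covers this whole range and show that it is asymptotically attained.

Section 2 contains the main result, and Section 3 treats the stronger requirement of $k$-wise independence. Earlier work is discussed in Section 4, and Section 5 summarizes. The proofs are in Appendix A, except for one auxiliary inequality, which is in Appendix B.

## 2 Dispersion and Dependence: A Sharp Trade-Off

Let $d=n(n-1)/2$. We index the correlations by the $d$ edges, $e=\{i,j\}$, of the complete graph on $\{1,\dots,n\}$.

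**Definition 1.** The elements of a random correlation matrix, $C$, are *uncorrelated to order $k$* if
$$\mathbb E\prod_e C_e^{\alpha_e}=\prod_e\mathbb E\,C_e^{\alpha_e}$$
for all non-negative integers with $\sum_e\alpha_e\le k$.

Equivalently, all mixed cumulants of order at most $k$ vanish. For $k=2$ this is the absence of linear dependence. The property holds whenever the elements are *$k$-wise independent*, meaning that any $k$ of them are independent.

We measure dispersion by the average standard deviation,
$$\bar\sigma(C)=\frac1d\sum_e\sqrt{\mathrm{var}(C_e)},$$
and let $\sigma^*(n,k)$ be its supremum over all distributions that satisfy Definition 1. Throughout,
$$m=\lceil k/2\rceil,\qquad \tau_k=2\cos\frac{\pi}{m+1},\qquad \Lambda(n,k)=\tau_k\sqrt{n+k-k^2/n^2}.$$

**Theorem 1.** As $n\to\infty$,
$$\max_{3\le k\le d}\big|\Lambda(n,k)\,\sigma^*(n,k)-1\big|\to0.$$

Some of the resulting limits are as follows.

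| Order $k$ | 3, 4 | 5, 6 | 7, 8 | 9, 10 | $1\ll k\ll n$ | $k\sim\kappa n$ |
|---|---|---|---|---|---|---|
| $\lim n\,\sigma^*(n,k)^2$ | $1$ | $\frac12$ | $\frac{3-\sqrt5}{2}$ | $\frac13$ | $\frac14$ | $\frac1{4(1+\kappa)}$ |

The supremum is unchanged if $C$ must be non-singular, because $C$ can be shrunk slightly toward $I$. So Theorem 1 also describes the best that can be achieved by choosing the distribution of $\gamma$.

### 2.1 A Bound for the Dispersion

**Theorem 2.** Suppose that the elements of $C$ are uncorrelated to order $k$, where $3\le k\le d$.

(i) If $m\le n$, then $\bar\sigma(C)\le 1/(\tau_k\sqrt{n-m+1})$.

(ii) As $n\to\infty$, $\bar\sigma(C)\le(1+o(1))/\Lambda(n,k)$, uniformly in $k$ and in the distribution of $C$.

The means, variances and shapes of the marginal distributions may all differ between elements.

### 2.2 Distributions with Gaussian Moments

A symmetric matrix with zero diagonal is called *hollow*, and we identify it with a vector in $\mathbb R^d$. If $X$ is hollow and $\lambda_{\min}(X)\ge-t$, then $I+X/t$ is a correlation matrix. We therefore seek random hollow matrices that have the moments of independent variables and satisfy an eigenvalue bound in every draw. We write $\|\cdot\|$ for the operator norm.

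**Theorem 3.** Let $0<\varepsilon<1$ and $k\ge3$. In each of the following cases, there is a finitely supported random hollow matrix, $X$, that satisfies the stated bound and has the same moments up to total degree $k$ as $d$ independent standard normal variables.

(i) For $n\ge n_0(\varepsilon)$, the bound is $\|X\|\le2(1+\varepsilon)\sqrt{n+k}$.

(ii) For $n\ge n_0(k,\varepsilon)$, the bound is $\lambda_{\min}(X)\ge-(\tau_k+\varepsilon)\sqrt n$.

The sum $n+k$ has a simple origin. Given the other eigenvalues, one eigenvalue of a Gaussian symmetric matrix has a density proportional to $|P(y)|e^{-y^2/4}$, where $P$ has degree $n-1$. Reweighting by a polynomial of degree $k$ raises this degree to at most $n+k-1$.

### 2.3 Perturbations of a Target Matrix

Suppose that $C$ has mean $I$ and satisfies Definition 1, and let $C_0$ be a correlation matrix. Then $C_0+\lambda_{\min}(C_0)(C-I)$ is a random correlation matrix with mean $C_0$ that also satisfies Definition 1. All our constructions have mean $I$. The largest dispersion about the target $C_0$ is therefore between $(1-o(1))\lambda_{\min}(C_0)/\Lambda(n,k)$ and $(1+o(1))/\Lambda(n,k)$.

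## 3 Random Correlation Matrices with $k$-wise Independent Elements

### 3.1 Pairwise and Three-wise Independence

Let $\eta$ be a vector of $n$ independent uniform signs. The elements of $C=\eta\eta'$ are pairwise independent with unit variance, so $\sigma^*(n,2)=1$.

Next, suppose that $H$ is hollow with off-diagonal elements $\pm1$ and $H^2=(n-1)I$. Paley's conference matrices provide such an $H$ when $n-1$ is a prime power congruent to $1$ modulo $4$. With one more independent sign, $\eta_0$, set
$$C=I+\frac{\eta_0}{\sqrt{n-1}}\,\mathrm{diag}(\eta)\,H\,\mathrm{diag}(\eta).$$
A non-empty set of at most three edges either has a vertex of odd degree or is a triangle. In both cases, the product of the corresponding correlations has mean zero. The elements are therefore three-wise independent, and Theorem 2(i) holds with equality.

### 3.2 Higher Orders

**Theorem 4.** Let $3\le k\le d$ and $n\to\infty$. In each of the following cases, there is a random hollow matrix, $X$, whose elements are $k$-wise independent uniform signs and which satisfies the stated bound in every draw.

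(i) Uniformly in $k$, the bound is $\|X\|\le(2+o(1))\sqrt n+8\sqrt k$.

(ii) If $k/n\to\infty$, the bound is $\|X\|\le(2+o(1))\sqrt{k-k^2/n^2}$.

**Corollary 1.** For large $n$, the largest dispersion of a correlation matrix with $k$-wise independent elements is of order $(n+k)^{-1/2}$, uniformly in $3\le k\le d$. If $k\to\infty$ and $k/n$ tends to zero or infinity, it equals $(1+o(1))/\Lambda(n,k)$. In the same cases, the smallest almost sure bound on the norm that a hollow matrix of $k$-wise independent uniform signs can satisfy is $(2+o(1))\sqrt{n+k-k^2/n^2}$.

## 4 Existing Methods and Results

### 4.1 Gram, Wishart and Partial Correlation Methods

The Gram matrix of $n$ independent uniform unit vectors in $\mathbb R^T$ has pairwise independent elements with variance $1/T$. It coincides in distribution with the output of the Wishart method with target $I$, and $T=n+1$ gives the uniform distribution on correlation matrices. Hansen (2026) establishes pairwise independence for the whole family generated by the method of Joe (2006), and observes that dependence first appears on triangles. Indeed, the Gram matrix has $\mathbb E\,C_{12}C_{23}C_{13}=T^{-2}$.

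By Theorem 1, all dependence up to order four can be removed while asymptotically retaining the variance of the uniform distribution. By Theorem 2(i), order five is incompatible with that variance for every $n\ge6$.

### 4.2 Independent Elements and Rejection

The largest cube about $I$ that consists of correlation matrices has half-width $1/(n-1)$, while half-widths of order $n^{-1/2}$ are possible if only most of the cube must be valid, see Hansen (2026). The first scale agrees with Theorem 1 at $k=d$. At the second scale, discarding the invalid draws gives approximate independence. The decline in Theorem 1 beyond $k\approx n$ is thus the cost of requiring moments to factorize exactly.

### 4.3 Limited Independence

Alon and Nussboim (2008) and Lovett and Sodin (2008) show that logarithmic independence gives norm bounds of the usual order with high probability. A correlation matrix requires a bound with probability one, and then additional independence is an obstacle. For a single sum of $k$-wise independent signs, Boppana, Håstad, Lee and Viola (2019) determine the smallest possible range up to a constant factor. We are not aware of an earlier sharp result for the matrix problem with general $k$.

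Several of our tools come from earlier work. The combination of separation and hypercontractivity follows Austrin and Håstad (2011), and Theorem 4(i) is a direct application of their method. The second test function in the proof of Theorem 2 adapts the Krawtchouk polynomial argument of Tietäväinen (1990). The connection between walks and Chebyshev polynomials is standard, see Sodin (2007). The principle that a weighted polynomial is concentrated on an interval determined by its degree is that of Mhaskar and Saff (1987). Matching the moments of a Gaussian ensemble through its spectrum appears in Chen et al. (2024), and Appendix B uses a variant of the symmetrization of Minsky and Papert (1969).

## 5 Summary

We have found the asymptotically largest dispersion of a random correlation matrix whose elements are uncorrelated to order $k$, for all $3\le k\le n(n-1)/2$. Two questions remain open. Under $k$-wise independence, we have not determined the sharp constant for fixed $k\ge4$ or for $k$ proportional to $n$. In addition, the distributions in Theorems 3 and 4 are obtained by a separation argument, and we do not provide an efficient exact sampler.

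## A Appendix of Proofs

To prove a limit that is uniform in $k$, it suffices, by passing to subsequences, to consider three kinds of sequences $k=k(n)$:

- (a) $k$ is constant;
- (b) $k\to\infty$ and $k\le n^{3/2}$;
- (c) $n^{3/2}<k\le d$.

**Proof of Theorem 2.** Write
$$C=\bar C+\sum_e\sigma_ex_eE_e,$$
where $\bar C=\mathbb EC$, the matrix $E_{\{i,j\}}$ has ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere, $\sigma_e\geq0$, and $x_e$ has mean zero and unit variance. If $\sigma_e=0$, let $x_e$ be an auxiliary independent sign. Put $x^S=\prod_{e\in S}x_e$. Since $2m-1\le k$, any sets $S,T$ of at most $m-1$ edges satisfy
$$\mathbb E\,x^Sx^T=1_{\{S=T\}},\qquad \mathbb E\,x^Sx_ex^T=1_{\{S\triangle T=\{e\}\}}+1_{\{S=T\ni e\}}\,\mathbb Ex_e^3.\tag{1}$$

Let $J(b)$ be the $m\times m$ symmetric tridiagonal matrix with zero diagonal and off-diagonal elements $b_1,\dots,b_{m-1}\ge0$. Its spectrum is symmetric about zero. We will find two sequences, $b$, for which $I+\bar\sigma J(b)$ is positive semidefinite. If $R$ consecutive terms of such a sequence are at least $\beta>0$, then comparison with the adjacency matrix of a path on $R+1$ vertices gives
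$$2\beta\,\bar\sigma\cos\frac{\pi}{R+2}\le1.\tag{2}$$

*Step 1: The first test function.* A trail is a walk in the complete graph that repeats no edge. Let $c(a,i,S)$ be the number of trails from $a$ to $i$ with edge set $S$, where $c(a,i,\emptyset)=1_{\{a=i\}}$. Given $a$ and $S$, this number is non-zero for at most one $i$, because the parities of the degrees in $S$ determine the endpoint. For $S\ne\emptyset$,
$$c(a,i,S)=\sum_{j:\{i,j\}\in S}c\big(a,j,S\setminus\{\{i,j\}\}\big).\tag{3}$$
Define the $n\times n$ matrices $\Psi_l$ and the numbers $N_l$ by
$$[\Psi_l]_{ia}=\sum_{|S|=l}c(a,i,S)\,x^S,\qquad N_l=\sum_{a,i}\sum_{|S|=l}c(a,i,S)^2.$$

Consider the positive semidefinite matrix with elements $\Gamma_{lh}=\mathbb E\,\mathrm{tr}(\Psi_l'C\Psi_h)$, for $0\le l,h<m$. By (1), $\Gamma_{lh}=0$ if $|l-h|\ge2$.

In $\Gamma_{ll}$, only terms with $S=T$ remain. The endpoint is unique, so these terms involve only the diagonal elements of $\bar C$ and $E_e$, which are one and zero, respectively. Hence $\Gamma_{ll}=N_l$.

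By (1), the number $\mathbb E\,\mathrm{tr}(\Psi_l'x_eE_e\Psi_{l-1})$ depends only on the trail counts, so it is the same for every edge. By (3), its sum over $e$ is $N_l$. Hence $\Gamma_{l,l-1}=\bar\sigma N_l$.

Provided that $N_{m-1}>0$, rescaling $\Gamma$ shows that $I+\bar\sigma J(b)$ is positive semidefinite for $b_l^2=N_l/N_{l-1}$.

*Step 2: Bounds for the ratios.* We claim that
$$(n-l)N_{l-1}\le N_l\le(n+2l)N_{l-1}.\tag{4}$$
The square of the sum in (3) is at least the sum of the squares, and a trail of length $l-1$ has at least $n-l$ unused edges at its endpoint. This gives the first inequality. For the second, the Cauchy–Schwarz inequality in (3) gives
$$N_l\le\sum_{a,j}\sum_{|T|=l-1}c(a,j,T)^2\sum_{i\ne j}\big(\deg_T(i)+1\big)\le(n+2l)N_{l-1}.$$
Part (i) follows from (2) with $R=m-1$ and $\beta=\sqrt{n-m+1}$. This also proves part (ii) in case (a).

*Step 3: Case (b).* Put $l=m-1$. We show that the upper bound in (4) is nearly attained at most indices.

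Let $v$ be uniform on the unit sphere in $\mathbb R^n$. Given $v$, draw vertices $w_0,\dots,w_l$ independently with probabilities $v_1^2,\dots,v_n^2$. Let $\pi_l$ be the unconditional probability that they form a trail. A particular trail from $a$ to $i$ with edge set $S$ has probability
$$h(a,i,S)=\mathbb E\Big[v_av_i\prod_{\{j,j'\}\in S}v_jv_{j'}\Big].$$
Thus $\pi_l=\sum c\,h$ and $\pi_l^2\le N_l\sum h^2$, where the sums are over all triples $(a,i,S)$ with $|S|=l$.

Each triple corresponds to $2^ll!$ ordered lists of $2l+2$ vertices, and different triples give different lists. If $\tilde v$ is an independent copy of $v$, it follows that
$$\sum h^2\le\frac{\mathbb E(v'\tilde v)^{2l+2}}{2^ll!}=\frac{(2l+1)!!}{2^ll!\prod_{j=0}^l(n+2j)}\le\frac{2l+1}{\prod_{j=0}^l(n+2j)}.\tag{5}$$

Next we bound $\pi_l$ from below. For large $n$, we have $\max_iv_i^2\le5(\log n)/n$ with probability at least $1/2$. Let $L=\lceil\sqrt l\rceil$. At each step, forbid the current vertex, the vertices joined to it by a used edge, and the vertices already visited $L$ times. As long as no forbidden vertex has been drawn, at most $1+2L+L$ vertices are forbidden. Since $l\to\infty$ and $l\le n^{3/2}$,
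$$\pi_l\ge\frac12\Big(1-\frac{5(3L+1)\log n}{n}\Big)^l=e^{-o(l)}.$$
Together with (5) and $N_0=n$, this shows that $N_l>0$ and
$$\sum_{j=1}^l\log\frac{n+2j}{b_j^2}\le\log\frac{2l+1}{\pi_l^2}=o(l).$$

Every term in this sum is non-negative by (4). So, for fixed $\varepsilon\in(0,1)$, only $o(l)$ indices have $b_j^2<(1-\varepsilon)(n+2j)$. The interval $[(1-\varepsilon)l,l]$ therefore contains a run of consecutive indices, of length tending to infinity, on which $b_j\ge(1-\varepsilon)\sqrt{n+2l}$. Since $\varepsilon$ is arbitrary, (2) gives $\bar\sigma\le(1+o(1))/(2\sqrt{n+k})$, as required.

*Step 4: Case (c).* Let $\eta$ be a uniform sign vector that is independent of the $x_e$. Put $y_{\{i,j\}}=\eta_i\eta_jx_{\{i,j\}}$ and
$$f_l=\binom dl^{-1/2}\sum_{|S|=l}y^S,\qquad 0\le l<m.$$
We have $0\le\eta'C\eta=\eta'\bar C\eta+2\sum_e\sigma_ey_e$. Conditionally on $\eta$, equation (1) shows that the $f_l$ are orthonormal and that
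$$\mathbb E[f_ly_ef_{l-1}\mid\eta]=\frac{\sqrt{l(d-l+1)}}{d},\qquad \mathbb E[f_l^2y_e\mid\eta]=\frac ld\,\eta_i\eta_j\,\mathbb Ex_e^3,\qquad e=\{i,j\}.$$
The corresponding terms with indices two or more apart are zero. Averaging over $\eta$ removes the third moments and replaces $\eta'\bar C\eta$ by $n$. Hence the positive semidefinite matrix with elements $n^{-1}\mathbb E[f_lf_h\,\eta'C\eta]$ is $I+\bar\sigma J(b)$, now with
$$b_l=\frac2n\sqrt{l(d-l+1)}.$$
For $m-\sqrt m\le l<m$, we have $b_l^2=(1+o(1))(k-k^2/n^2)$, and (2) completes the proof. $\square$

The constructions rely on the following criterion.

**Lemma 1.** Let $Y$ be a random vector with finite moments, and let $\mathcal G$ be a non-empty compact set. Suppose that
$$\mathbb E\big[|p(Y)|1_{\{Y\notin\mathcal G\}}\big]\le\tfrac12\,\mathbb E|p(Y)|$$
for every polynomial $p$ of degree at most $k$. Then some finitely supported distribution on $\mathcal G$ has the same moments as $Y$ up to total degree $k$.

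**Proof.** The moment vectors of finitely supported distributions on $\mathcal G$ form a compact convex set. If it does not contain the moment vector of $Y$, strict separation gives a polynomial $p$ of degree at most $k$ with $p>0$ on $\mathcal G$ and $\mathbb Ep(Y)<0$. But
$$\mathbb Ep(Y)\ge\mathbb E|p(Y)|-2\,\mathbb E\big[|p(Y)|1_{\{Y\notin\mathcal G\}}\big]\ge0.\qquad\square$$

When $\mathbb E|p(Y)|>0$, let $\nu_p$ be the probability measure obtained by reweighting with $|p(Y)|$. The condition in Lemma 1 is then $\nu_p(Y\notin\mathcal G)\le1/2$.

If $Y$ consists of independent standard normal variables or independent uniform signs, then hypercontractivity gives $\|p(Y)\|_4\le3^{k/2}\|p(Y)\|_2$, see O'Donnell (2014). By Hölder's inequality,
$$\|p(Y)\|_2\le3^k\|p(Y)\|_1.\tag{6}$$

Let $W$ be a symmetric Gaussian matrix with independent elements, $N(0,1)$ above the diagonal and $N(0,2)$ on it. We use the following standard facts, see Anderson, Guionnet and Zeitouni (2010).

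- We may write $W=Q\,\mathrm{diag}(\lambda)Q'$, where $Q$ is Haar orthogonal and independent of $\lambda$, and $\lambda$ has density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|\prod_ie^{-\lambda_i^2/4}$.
- Fix $k$ and $\delta>0$. Outside an event of probability $O(e^{-cn})$, for some $c>0$, both $W$ and its hollow part have norm at most $3\sqrt n$, and the first $k$ empirical moments of $\lambda/\sqrt n$ are within $\delta$ of those of the semicircle law on $[-2,2]$.

**Proof of Theorem 3(i).** Set $D=n+k$, $t=2(1+\varepsilon)\sqrt D$ and $s=\lfloor\varepsilon D\rfloor$. Consider $g(y)=P(y)e^{-y^2/4}$, where $\deg P<D$. It is a linear combination of the first $D$ orthonormal Hermite functions, $h_j$. These satisfy
$$yh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1},$$
and $|h_j|\le1$ by Cramér's inequality. For norms with respect to Lebesgue measure, it follows that
$$\|g\|_2\le\sqrt D\,\|g\|_1,\qquad \|y^sg\|_2\le(2\sqrt{D+s})^s\|g\|_2.$$
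For $s\ge1$, the Cauchy–Schwarz inequality now gives
$$\int_{|y|>t}|g|\le\sqrt{2t}\,t^{-s}\|y^sg\|_2\le\sqrt{2tD}\,(1+\varepsilon)^{-s/2}\|g\|_1.\tag{7}$$

Write $W=Y+\Delta$, where $Y$ is hollow and $\Delta$ is diagonal, and let $p\neq0$ have degree at most $k$. Under $\nu_p$, the conditional density of $\lambda_i$, given $Q$ and the other eigenvalues, is proportional to such a function $|g|$. This is because $p(Y)\prod_{j\ne i}(\lambda_i-\lambda_j)$ is a polynomial in $\lambda_i$ of degree less than $D$.

The weight $|p(Y)|$ does not involve $\Delta$, so $Y+\Delta$ and $Y-\Delta$ have the same distribution under $\nu_p$. At least one of them has norm at least $\|Y\|$. Hence, by (7),
$$\nu_p(\|Y\|>t)\le2\nu_p(\|W\|>t)\le2n\sqrt{2tD}\,(1+\varepsilon)^{-s/2}.$$
This is at most $1/2$ for $n\ge n_0(\varepsilon)$ and all $k$, so Lemma 1 applies. $\square$

**Proof of Theorem 3(ii).** We prove the bound with $6\varepsilon$ in place of $\varepsilon$. Constants may depend on $k$ and $\varepsilon$. Set $a=\tau_k+\varepsilon$, let $\rho$ be the semicircle law, and let $\mu^*\in\mathbb R^k$ be its vector of moments.

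*Step 1: A spectrum with prescribed moments.* The orthonormal polynomials of $\rho$ satisfy $\xi U_j=U_{j+1}+U_{j-1}$. The first $m$ of them therefore represent multiplication by $\xi$ as the adjacency matrix of a path, whose smallest eigenvalue is $-\tau_k$. Thus
$$\int(\xi+a)f^2\,d\rho\ge\varepsilon\int f^2\,d\rho\qquad\text{if }\deg f<m.$$
A polynomial $P$ of degree at most $k\le2m$ that is non-negative on $[-a,\infty)$ has the form $P_0+(\xi+a)P_1$, where $P_0$ and $P_1$ are sums of squares and $\deg P_1\le2m-2$, see Szegő (1975, Section 1.21). Hence $\int P\,d\rho>0$ unless $P=0$.

By separation, $\mu^*$ is an interior point of the convex hull of $\{(\xi,\dots,\xi^k):\xi>-a\}$. We can therefore write $\mu_j^*=\sum_{i=1}^rw_i\xi_i^j$, with $r\ge k$ distinct nodes $\xi_i>-a$ and positive weights that sum to one. The Jacobian with respect to $\xi_1,\dots,\xi_k$ has elements $jw_i\xi_i^{j-1}$ and is non-singular.

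Round the weights to multiples of $1/n$, keeping their sum equal to one, and apply the implicit function theorem. This gives constants $B\ge a$ and $\delta\in(0,\varepsilon)$ with the following property for large $n$. Every $\mu$ with $\|\mu-\mu^*\|_\infty\le\delta$ is the vector of the first $k$ empirical moments of some $\xi(\mu)\in[-a,B]^n$, which depends continuously on $\mu$.

*Step 2: Replacing the Gaussian spectrum.* Let $\mu$ be the vector of empirical moments of $\lambda/\sqrt n$, and let $\mathcal E$ be the event $\|\mu-\mu^*\|_\infty\le\delta$. Define
$$\tilde W=\sqrt n\,Q\,\mathrm{diag}(\xi(\mu))Q'\ \text{ on }\mathcal E,\qquad \tilde W=W\ \text{ otherwise}.$$
The average over $Q$ of a polynomial of degree at most $k$ in the matrix elements is a symmetric polynomial of degree at most $k$ in the eigenvalues. It is therefore a function of their first $k$ power sums. So $\tilde W$ and $W$ have exactly the same moments up to degree $k$.

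Given $\lambda$, on the event $\mathcal E$, each $\tilde W_{ii}/\sqrt n$ is a $2B$-Lipschitz function of a uniform unit vector, with mean in $[-\delta,\delta]$. Concentration on the sphere gives $\max_i|\tilde W_{ii}|\le2\varepsilon\sqrt n$ outside an event of exponentially small probability.

Let $\tilde X$ be the hollow part of $\tilde W$, let $Z$ be an independent hollow matrix of standard normal variables, and set
$$Y=\sqrt{1-\varepsilon^2}\,\tilde X+\varepsilon Z.$$
Then $Y$ has standard Gaussian moments up to degree $k$. Let $\mathcal G$ be the set of hollow matrices with $\lambda_{\min}\ge-(\tau_k+6\varepsilon)\sqrt n$. It is compact because hollow matrices have trace zero. The preceding bounds give $\Pr(Y\notin\mathcal G)=O(e^{-cn})$.

*Step 3: Removing the exceptional event.* Let $p$ have degree at most $k$, and normalize its largest absolute coefficient to be one. Since $\tilde W$ and $W$ have the same Frobenius norm, we have $\|p(Y)\|_2\le n^{O(1)}$.

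For a lower bound, condition on $(Q,\lambda)$ in $\mathcal E$, so that the elements of $\tilde X$ are bounded by $B\sqrt n$. Put $q(z)=p(\sqrt{1-\varepsilon^2}\tilde X+\varepsilon z)$. By (6), the coefficients of $q$ in the orthonormal Hermite basis are at most $3^k\|q(Z)\|_1$ in absolute value. Undoing the affine substitution shows that the coefficients of $p$ are at most $n^{O(1)}\|q(Z)\|_1$. Hence $\mathbb E|p(Y)|\ge n^{-O(1)}$.

The Cauchy–Schwarz inequality now gives $\nu_p(Y\notin\mathcal G)\le n^{O(1)}e^{-cn/2}$, uniformly in $p$, and Lemma 1 applies. $\square$

**Proof of Theorem 4.** Let $Y$ be uniform on $\{\pm1\}^d$. A distribution on this cube that matches the moments of $Y$ up to degree $k$ is $k$-wise independent with uniform marginals. We apply Lemma 1 with $\mathcal G$ a subset of the cube.

(i) The median, $M_n$, of $\|Y\|$ is $(2+o(1))\sqrt n$, see Füredi and Komlós (1981). The norm is convex and $\sqrt2$-Lipschitz on $\mathbb R^d$, so the inequality of Talagrand (1988) gives $\Pr(\|Y\|>M_n+u)\le4e^{-u^2/16}$. By (6) and the Cauchy–Schwarz inequality,
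$$\nu_p\big(\|Y\|>M_n+8\sqrt k\big)\le2\cdot3^ke^{-2k}\le\tfrac12.$$

(ii) Fix $\varepsilon\in(0,1/2)$. Let $\mathcal N$ consist of the vectors in $(\varepsilon/\sqrt n)\mathbb Z^n$ of length at most one. A volume comparison gives $|\mathcal N|\le e^{O(n)}$, where constants depend on $\varepsilon$. Rounding a unit vector toward zero moves it by at most $\varepsilon$, so
$$\|Y\|\le(1-2\varepsilon)^{-1}\max_{v\in\mathcal N}|v'Yv|.$$

The coordinates of any $v\in\mathcal N$ take $O(n^{1/3})$ distinct values, because they correspond to integers whose squares sum to at most $n/\varepsilon^2$. Partition the edges according to the value of $v_iv_j$. This gives $r=O(n^{2/3})$ classes. Let $M_a$ be the size of class $a$, and let $t_a$ be the sum of $Y_e$ over it. Since $\sum_{i<j}(2v_iv_j)^2\le2$, the Cauchy–Schwarz inequality gives
$$(v'Yv)^2\le2\sum_a t_a^2/M_a.$$

Apply Lemma 3 in Appendix B to every $v\in\mathcal N$. Outside an event of $\nu_p$-probability at most
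$$\exp\{O(n)+O(n^{2/3}\log n)-\varepsilon^3k/64\}=o(1),$$
we obtain
$$\|Y\|^2\le\frac{2(1+2\varepsilon)}{(1-2\varepsilon)^2}\,k\Big(2-\frac kd\Big)\le\frac{4(1+2\varepsilon)}{(1-2\varepsilon)^2}\Big(k-\frac{k^2}{n^2}\Big).$$
The estimate is uniform in $p$, and $\varepsilon$ is arbitrary. $\square$

**Proof of Theorem 1.** The upper bound is Theorem 2(ii). For the lower bound, use Theorem 3(ii) in case (a), Theorem 3(i) in case (b), and Theorem 4(ii) in case (c). Each gives a hollow $X$ whose elements have unit variance and are uncorrelated to order $k$, with $\lambda_{\min}(X)\ge-t$ and $t=(1+o(1))\Lambda(n,k)$. The correlation matrix $I+X/t$ has dispersion $1/t$. $\square$

**Proof of Corollary 1.** If a hollow matrix of $k$-wise independent uniform signs satisfies $\|X\|\le t$ almost surely, then $I+X/t$ is a correlation matrix with dispersion $1/t$. The claims follow by comparing Theorem 4 with Theorem 2(ii), since $\sqrt{n+k/2}\le\Lambda(n,k)\le2\sqrt{n+k}$ and $\tau_k\to2$ as $k\to\infty$. $\square$

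## B An Inequality for Polynomials on the Discrete Cube

Define $\phi_M(j)=j(2-j/M)$ for $0\le j\le M$, and $\phi_M(j)=M$ for $j>M$. Fix $\varepsilon\in(0,1)$.

**Lemma 2.** Let $0\le l_0\le M/2$ be an integer and set $T=(M-2l_0)^2/M$. Let $P$ be a polynomial of degree at most $j$ with $\sum_{l=l_0}^MP(l)^2\binom Ml^2=1$. If $T>(1+\varepsilon)\phi_M(j)$, then
$$P(l_0)^2\binom M{l_0}^2\le3e^{-\varepsilon^2T/32}.$$

**Proof.** Write $\|f\|^2=\sum_{l=0}^Mf(l)^2\binom Ml^2$ and $z(l)=(M-2l)/\sqrt M$. The Bernoulli–Laplace operator
$$\mathcal Lf(l)=(M-l)^2\big(f(l)-f(l+1)\big)+l^2\big(f(l)-f(l-1)\big)$$
is self-adjoint for the corresponding inner product. It maps $l^i$ to $i(2M+1-i)l^i$ plus terms of lower degree. Therefore $\langle f,\mathcal Lf\rangle\le i(2M+1-i)\|f\|^2$ when $\deg f\le i\le M$.

On the other hand, put $g_l=f(l)\binom Ml$. Using $2g_lg_{l+1}\le g_l^2+g_{l+1}^2$, we find
$$\langle f,\mathcal Lf\rangle=\sum_{l=0}^{M-1}\big((l+1)g_{l+1}-(M-l)g_l\big)^2\ge\sum_{l=0}^M\big((M-2l)^2-M\big)g_l^2.$$
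It follows that $\|zf\|^2\le(\phi_M(i)+2)\|f\|^2$ whenever $\deg f\le i$. For $i>M$ this is immediate from $z^2\le M$.

Apply this inequality $s=\lfloor\varepsilon T/8\rfloor$ times. Since $\phi_M(j+i)\le\phi_M(j)+2i$ and $\phi_M(j)\le(1-\varepsilon/2)T$,
$$\|z^sP\|^2\le(\phi_M(j)+2s)^s\|P\|^2\le\theta\,T^s\|P\|^2,\qquad\theta=(1-\varepsilon/4)^s.$$
So the set $\{z^2\ge T\}$, which contains $l_0$, carries at most a fraction $\theta$ of $\|P\|^2$. Its complement lies in $\{l>l_0\}$, which gives $(1-\theta)\|P\|^2\le1$.

If $\theta\le1/2$, the quantity in the lemma is thus at most $2\theta$. The same is true if $\theta>1/2$, because the quantity is at most one. Finally, $2\theta\le3e^{-\varepsilon^2T/32}$. $\square$

**Lemma 3.** Partition the coordinates of $\{\pm1\}^d$ into non-empty classes of sizes $M_1,\dots,M_r$, and let $t_a$ be the sum of the coordinates in class $a$. Let $p$ have degree at most $k\le d$ and not vanish identically on the cube, and let $\nu_p$ be the probability measure proportional to $|p|$. Then
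$$\nu_p\Big(\sum_at_a^2/M_a\ge(1+2\varepsilon)\phi_d(k)\Big)\le(d+1)^{2r}e^{-\varepsilon^3k/64}.$$

**Proof.** Normalize so that $\sum_x|p(x)|=1$. The *slice* $l=(l_1,\dots,l_r)$ consists of the points with $l_a$ minus signs in class $a$. It has $w(l)=\prod_a\binom{M_a}{l_a}$ points, and we denote its mass by $\nu_p(l)$.

Fix a slice $l^0$ in the event, and put $T_a=(M_a-2l_a^0)^2/M_a$. After reversing all signs in some classes, we may assume that $l_a^0\le M_a/2$ for every $a$.

Draw $x$ uniformly from the slice $l^0$. For $l$ in the box $l_a^0\le l_a\le M_a$, obtain $x^{(l)}$ by reversing $l_a-l_a^0$ uniformly chosen plus signs in each class, independently across classes. Then $x^{(l)}$ is uniform on the slice $l$. Define
$$q(l)=\mathbb E\big[\mathrm{sign}(p(x))\,p(x^{(l)})\big].$$
We have $|q(l)|w(l)\le\nu_p(l)$, with equality at $l^0$. In particular, $\sum_lq(l)^2w(l)^2\le1$, where the sum is over the box.

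Given $x$, the value $p(x^{(l)})$ is a multilinear polynomial of degree at most $k$ in the indicators of the reversals. A product that involves $j_a$ distinct indicators from class $a$ has expectation
$$\prod_a\binom{l_a-l_a^0}{j_a}\Big/\binom{M_a-l_a^0}{j_a}.$$
So $q$ is a polynomial of total degree at most $k$, and of degree at most $M_a-l_a^0$ in $l_a$.

Expand $q$ in products of the orthonormal polynomials, $P_{a,j}$, for the weights $\binom{M_a}{l}^2$ on $\{l_a^0,\dots,M_a\}$. The squared coefficients sum to at most one, so
$$\nu_p(l^0)^2\le\sum_{j}\prod_aP_{a,j_a}(l_a^0)^2\binom{M_a}{l_a^0}^2,\tag{8}$$
where the sum is over $0\le j_a\le M_a-l_a^0$ with $\sum_aj_a\le k$. Every factor in (8) is at most one.

For each such $j$, the Cauchy–Schwarz inequality gives $\sum_a\phi_{M_a}(j_a)\le\phi_d(\sum_aj_a)\le\phi_d(k)$. The classes with $T_a>(1+\varepsilon)\phi_{M_a}(j_a)$ therefore contribute at least
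$$(1+2\varepsilon)\phi_d(k)-(1+\varepsilon)\phi_d(k)\ge\varepsilon k$$
to $\sum_aT_a$. Applying Lemma 2 to these classes yields
$$\nu_p(l^0)^2\le(d+1)^r\,3^r\,e^{-\varepsilon^3k/32}.$$
There are at most $(d+1)^r$ slices, and $d\ge3$ throughout the paper. The result follows by taking square roots and summing over the slices in the event. $\square$
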